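# Learning with local clocks in Markov decision processes: the optimal regret is a compositional root of the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite Markov decision processes (MDPs) with unknown transition matrices in which each state has its own learning automaton, and no automaton is told how much time has passed elsewhere. For processes that restart after $d\ge2$ decisions, we determine the optimal regret over all policies in which information flows only from later states to earlier ones. For generic transition matrices $q$ it is $(\kappa(q)+o(1))\rho(T)$, where the $d$-fold iterate of $\rho$ is the logarithm and $\kappa(q)$ is an explicit constant of Lai–Robbins type. The lower bound covers hierarchies of learning automata and tree searches with arbitrary backups. It is attained by automata that exchange no messages. For general communicating MDPs, an asynchronous reward-penalty algorithm is adaptively optimal and attains the same order up to an arbitrarily slowly growing factor.

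**Key words:** Adaptive policy, Markov decision processes, communicating case, learning automata, reward-penalty type, regret, fractional iteration.

## 1 Introduction and notation

Kurano [13] constructed adaptively optimal policies of the reward-penalty type for MDPs with positive transition matrices. Iki, Horiguchi, Yasuda and Kurano [10] carried the method to the communicating case and obtained a sequence of nearly optimal policies. Their algorithm keeps one automaton at each of the $N$ states and advances all of them at every stage. Its exploration probabilities are required to satisfy $\sum_n b_n^N=\infty$, which makes the regret nearly linear when $N$ is large. A similar condition appears in [1], and polynomial regret bounds for undirected exploration are given in [5, 18].

It is natural to advance an automaton only when its state is visited. This is done in systems of learning automata [21, 22], in exploration by visit counts [19], and in Monte Carlo tree search [12]. We ask how well such a system can learn.

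A central controller can achieve regret $O(\log T)$ [11]. The same order was stated in [12] for the tree search UCT. However, UCT can have extremely long transients [4, 15], and Shah, Xie and Xu [17] pointed out that the proof in [12] is incomplete. They obtained $O(\sqrt T)$ with a polynomial bonus. The difficulty is that bandit algorithms with small mean regret have heavy regret tails [2, 6].

This paper finds the optimal order and the optimal constant. The chain used in our lower bound, and the observation that exploration rates compose along it, come from the study of UCT in [4]. The change of measure is that of Lai and Robbins [14]. The new step shows that rates compose for *every* local policy, because an automaton cannot tell whether it lies on the optimal path.

**The model.** The state and action spaces $S$ and $A$ have $N$ and $K\ge2$ elements. The reward $r(i,a)\in[0,1]$ is known and the transition matrices $q=(q_{ij}(a))$ are unknown. The state and action at stage $t\ge0$ are $X_t$ and $\Delta_t$.

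Let $\mathbb Q^*_d$ be the set of $q$ under which each state can be reached from each other state, with positive probability, in at most $d-1$ steps. Thus $\mathbb Q^*=\mathbb Q^*_N$ is the communicating class. For $q\in\mathbb Q^*$ the optimal average reward $\psi(q)$ does not depend on the initial state. The regret of a policy is

$$R_T(q)=T\psi(q)-E\sum_{t<T}r(X_t,\Delta_t).$$

A policy is *adaptively optimal* for a class if $R_T(q)=o(T)$ for every $q$ in the class and every initial state.

**Restarting models.** Fix $d\ge2$ and disjoint layers $S_1=\{i_0\},S_2,\dots,S_d$ with $|S_k|\ge k$. From $S_k$, $k<d$, the process moves to $S_{k+1}$ by unknown transition probabilities. From $u\in S_d$ under action $a$, it moves to a success state with unknown probability $\mu(u,a)$, and otherwise to a failure state. Both lead back to $i_0$. Success pays $1$ and all other rewards are $0$.

Let $\mathbb L_d$ be the class of these models. Each is communicating on the states reachable from $i_0$. A *cycle* runs from $i_0$ to its *outcome* $Y\in\{0,1\}$. For $\mathbb L_d$ we start at $i_0$ and count $T$ in cycles.

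Let $Q(i,a)$ be the maximal success probability after using $a$ at $i$. Put $V(i)=\max_aQ(i,a)$ and $\delta(i,a)=V(i)-Q(i,a)$. An action is *optimal* if its gap $\delta(i,a)$ is zero. Writing $N_T(i)$ and $N_T(i,a)$ for the numbers of visits before time $T$, we have

$$R_T(q)=\sum_{i,a}\delta(i,a)\,EN_T(i,a).\tag{1}$$

**Local policies.** At a given time, let $D(i)\subset S_1\cup\dots\cup S_d$ consist of $i$ and the states reachable from it, without restarting, by transitions observed in completed cycles. The *record* of $i$ is obtained from the list of completed cycles in two steps. First delete the cycles that avoid $D(i)$. Then delete, from each remaining cycle, the part before its entrance into $D(i)$.

A policy is *local* if its action at $i$ is a function of $i$, the record of $i$, and a random seed. The seed may be shared by all states. There is no restriction on memory or computation, and different states may use different rules. In particular, a state may use any values, counts or confidence bounds passed back by its successors.

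Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and the policy, but not on time. We write $f^{\circ k}$ for the $k$-fold iterate of $f$, $\operatorname{sp}(v)=\max v-\min v$, and $\operatorname{kl}(x,y)$ for the Bernoulli relative entropy. Let $v_\tau$ be the fixed point of

$$U_\tau\{q\}v(i)=\max_a\Big\{r(i,a)+(1-\tau)\sum_jq_{ij}(a)v(j)\Big\}.$$

We use the following known facts.

**Lemma 1.1** ([3, 16]). *The operator $U_\tau\{q\}$ contracts $\operatorname{sp}$ by the factor $1-\tau$. If $q\in\mathbb Q^*$, then $v_\tau=\psi(q)/\tau+h+o(1)$ as $\tau\to0$, for some vector $h$. The gaps*

$$\delta(i,a)=\psi(q)+h(i)-r(i,a)-\sum_jq_{ij}(a)h(j)$$

*satisfy $\min_a\delta(i,a)=0$, and $R_T(q)=E\sum_{t<T}\delta(X_t,\Delta_t)+O(1)$.*

**Lemma 1.2** (cf. [9]).

*(i) If successive events have conditional probabilities at least $p_1,\dots,p_n$, where these are constants with sum at least $P$, then the probability that at most $P/2$ of them occur is at most $e^{-P/8}$.*

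*(ii) If $Z_n$ is a martingale with $Z_0=0$ and increments bounded by $M$, then $P(|Z_n|\ge\zeta n\text{ for some }n\ge n_0)\le2e^{-n_0\zeta^2/(2M^2)}$.*

When Lemma 1.2 is applied along successive visits and the visits stop, the sequence is continued by independent dummy variables.

Section 2 gives the lower bound for local policies. Section 3 gives a local policy attaining it and then treats general communicating MDPs. Section 4 illustrates the rates. Proofs are in the Appendix.

## 2 A lower bound for local policies

A *gauge* is a concave, increasing, unbounded function $f$ on $[0,\infty)$ with $f(0)=0$. Compositions of gauges are gauges, and

$$f(Mx)\le Mf(x)\qquad(M\ge1).\tag{2}$$

**Lemma 2.1.** *There is a differentiable gauge $\rho$ with $\rho(x)\le x$ such that*

$$\rho^{\circ d}(x)=\log x\quad\text{for all large }x.\tag{3}$$

*Every such $\rho$ has the following properties as $x\to\infty$.*

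*(i) $\rho(Mx)\sim\rho(x)$ for each $M>0$.*

*(ii) $\rho(x)=x^{o(1)}$, and $\rho(x)/(\log x)^p\to\infty$ for each $p$.*

*(iii) There is a gauge $B_0\le\rho$ with $B_0=o(\rho)$ and $\rho\circ B_0\sim\rho\circ\rho$.*

*Proof.* See Appendix. ∎

Fractional iterates are classical (cf. [20]). They are not unique. We fix any $\rho$ as in Lemma 2.1, and the results hold for each choice.

We now define the models used in the lower bound. Fix $u\in S_d$, success probabilities $\mu(u,\cdot)$ with maximum $\mu^*<1$, and an action $a$ with $\mu(u,a)<\mu^*$. Take

$$0<\eta<\min\{\mu^*-\mu(u,a),\ (1-\mu^*)/d\},$$

and choose $u_k\in S_k$ with $u_d=u$.

For $k<d$, action $1$ at $u_k$ leads to $u_{k+1}$. Every other action leads into *corridor $k$*. This is a path through $S_{k+1},\dots,S_d$ which is followed under all actions and ends with success probability $y_k$. Since $|S_l|\ge l$, the corridors can be chosen disjoint from each other and from the $u_k$. Define:

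- $q^k$, for $1\le k\le d$, by $y_l=0$ for $l<k$ and $y_l=\mu^*+(d-l)\eta$ for $l\ge k$;
- $q'$ as $q^1$ with $\mu(u,a)$ replaced by $\mu^*+d\eta$.

Call action $1$ at $u_k$ ($k<d$), and action $a$ at $u_d$, the *forward* action. Under $q^1$ every forward action is suboptimal. Under $q'$ all of them are optimal.

**Lemma 2.2.** *For a local policy there are nondecreasing random functions $F_1,\dots,F_d$, constant between integers, with the following properties.*

*(i) Under $q^1$, $N_T(u)=F_{d-1}\circ\dots\circ F_1(T)$ and $N_T(u,a)=F_d(N_T(u))$. The second identity holds, with the same law of $F_d$, in every model having the given $\mu(u,\cdot)$.*

*(ii) $\eta\,EF_k(n)\le R_n(q^k)$ for all $k$ and all integers $n\ge 1$.*

*(iii) Put $I=\operatorname{kl}(\mu(u,a),\mu^*+d\eta)+\eta$. There is a function $\epsilon(z)\to0$ $(z\to\infty)$ such that, for $z<T$,*

$$P_{q^1}(N_T(u,a)\le z)\le\epsilon(z)+\frac{e^{Iz}R_T(q')}{\eta(T-z)}.\tag{4}$$

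*Proof.* See Appendix. ∎

For $q\in\mathbb L_d$, let $S^*$ be the set of states in the layers that can be reached from $i_0$ using only optimal actions. Call $q$ *regular* if the optimal action is unique at each state of $S^*\setminus S_d$. With $1/\infty=0$, put

$$\kappa(q)=\sum_{u\in S^*\cap S_d}\ \sum_{a:\,\mu(u,a)<V(u)}\frac{V(u)-\mu(u,a)}{\operatorname{kl}(\mu(u,a),V(u))}.$$

**Theorem 2.1.** *Every local policy has the following properties.*

*(i) Let $f(T)=o(T)$ be a gauge. If $R_T(q^k)=O(f(T))$ for $k=1,\dots,d$, then for all large $T$*

$$R_T(q')\ge cT\exp\{-Cf^{\circ d}(T)\}.$$

*(ii) If $R_T(q)=O(\rho(T))$ for every $q\in\mathbb L_d$, then for every regular $q$*

$$\liminf_{T\to\infty}R_T(q)/\rho(T)\ge\kappa(q).$$

*In particular, no local policy has regret $o(\rho(T))$ throughout $\mathbb L_d$.*

*Proof.* See Appendix. ∎

The proof applies unchanged when the transitions form a known $K$-ary tree and only the success probabilities are unknown. One replaces corridor $k$ by the subtrees branching off at $u_k$ and gives all their leaves the mean $y_k$.

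Hence UCT cannot have polylogarithmic expected regret on all trees of depth two, and no local change of its bonus or backup rule can repair this. Indeed, by (i), logarithmic regret on $q^1,\dots,q^d$ forces regret at least $T/(\log^{\circ(d-1)}T)^C$ on $q'$.

## 3 Learning algorithms and analysis

We first construct a local policy $\pi^*$ for $\mathbb L_d$. Each automaton sees only its own actions and the outcomes of the cycles in which it acts. At each visit it tosses an independent coin, and either makes an *experiment* or plays its current *recommendation*. Ties are broken by a fixed order.

**At $i\notin S_d$.** The $n$-th visit is an experiment with probability $B_0(n)-B_0(n-1)$, where $B_0$ is given by Lemma 2.1(iii). An experiment draws a uniform action. The recommendation is an action with the largest average outcome so far, an empty average being $0$.

**At $u\in S_d$.** The $n$-th visit is an experiment with probability $n^{-1/2}$. Let $n_a$ and $\hat\mu_a$ be the number and average outcome of the earlier experiments with action $a$. The $m$-th experiment uses an action with $n_a=0$ if there is one. Otherwise it maximizes

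$$\max\{y\in[\hat\mu_a,1]:n_a\operatorname{kl}(\hat\mu_a,y)\le\rho(m^2)\}.\tag{5}$$

The recommendation is an action with the largest $n_a$. The index (5) is that of KL-UCB [8], with a larger exploration level.

Let $L_i$ be the supremum of those $n$ for which the recommendation at the $n$-th visit to $i$ is suboptimal. Empty suprema are $0$.

**Lemma 3.1.** *For $u\in S_d$ we have $P(L_u>n)\le Ce^{-(1+c)\rho(n)}$. For each suboptimal $a$,*

$$\limsup_{T\to\infty}EN_T(u,a)/\rho(T)\le1/\operatorname{kl}(\mu(u,a),V(u)).$$

*Proof.* See Appendix. ∎

Each earlier layer adds one composition to the error bound.

**Lemma 3.2.** *For $i\in S_k$,*

$$P(L_i>n)\le C\exp\{-(1+c)\rho^{\circ(d-k+1)}(n)\}.$$

*In particular $EL_i<\infty$.*

*Proof.* See Appendix. ∎

Together with Theorem 2.1, the following is the main result.

**Theorem 3.1.** *The local policy $\pi^*$ satisfies $\limsup_{T}R_T(q)/\rho(T)\le\kappa(q)$ for every $q\in\mathbb L_d$. For every regular $q$,*

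$$R_T(q)=(\kappa(q)+o(1))\rho(T).$$

*Proof.* See Appendix. ∎

We turn to general communicating MDPs and count time in stages again. We make two changes to the algorithm of [10]: the discount rate tends to zero, and only the automaton of the current state is advanced.

Let $\tilde q^t$ be the empirical transition matrices at stage $t$, with fixed arbitrary rows for untried pairs. As in [7, 10], put

$$\tilde v_0=0,\qquad\tilde v_{t+1}=U_{\tau_t}\{\tilde q^t\}\tilde v_t.\tag{6}$$

The recommendation $\tilde a_t(i)$ is a maximizer in (6).

Let $1=b_0>b_1>\cdots$ tend to $0$, and let $\phi:[0,1]\to[0,1]$ be increasing with $\phi(b_n)=b_{n+1}$. Then $\phi(x)\le x$. Each state $i$ keeps a probability vector $p_i$, initially uniform. When $X_t=i$, we update

$$p_i(a)\leftarrow\phi(p_i(a))\qquad(a\ne\tilde a_t(i)),\tag{7}$$

give the remaining mass to $\tilde a_t(i)$, and draw $\Delta_t$ from $p_i$.

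Fix $m$ with $b_m\le1/K$. By induction, (7) has the following properties.

- **(P1)** At the $n$-th visit to a state, each action has probability at least $b_{n+m}/K$.
- **(P2)** An action not recommended at any of the last $n$ visits to a state, including the present one, has probability at most $b_n$.

Only these properties are used. The results therefore also hold for the $\varepsilon$-greedy rule with $\varepsilon=b_n$ at the $n$-th visit. Let $B$ be the linear interpolation of $B(n)=b_1+\dots+b_n$, with $B(0)=0$.

**Condition A.** $\sum_nb_n=\infty$.

**Condition B.** $B^{\circ d}(t)/\log t\to\infty$ as $t\to\infty$.

Condition A is known to give infinitely many visits to every pair [19]. We need a quantitative form. Put

$$e_t=\sup_{s\ge t}\max_{i,a}\sum_j|\tilde q^s_{ij}(a)-q_{ij}(a)|.$$

**Lemma 3.3.** *Under Condition A, for $q\in\mathbb Q_d^*$ there are $c,C$ such that*

$$P(e_t>\zeta)\le C\exp\{-c\zeta^2B^{\circ d}(t)\}\qquad(t\ge0,\ 0<\zeta\le1).$$

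*Proof.* See Appendix. ∎

**Theorem 3.2.** *One can choose $(\tau_t)$, depending only on $(b_n)$ and $d$, so that the following hold.*

*(i) Under Condition A, the policy (6)–(7) is adaptively optimal for $\mathbb Q_d^*$. Taking $d=N$ covers all of $\mathbb Q^*$.*

*(ii) Under Condition B, $R_T(q)=O(B(T))$ for every $q\in\mathbb Q^*_d$.*

*Proof.* See Appendix. ∎

Neither condition can be weakened.

**Theorem 3.3.** *For each $p\in(0,1)$ there is a communicating model with $d$ states and two actions on which, for all $(b_n)$ and $(\tau_t)$, the policy (6)–(7) satisfies*

$$R_T\ge cT(1-p)^{B^{\circ d}(T)}-C.$$

*Thus the regret is linear if Condition A fails. If Condition B fails, then for each $\theta>0$ some model has $R_T\ge T^{1-\theta}$ infinitely often.*

*Proof.* See Appendix. ∎

**Corollary 3.1.** *For each $\omega(T)\to\infty$, some choice of $(b_n)$ and $(\tau_t)$ gives regret $O(\omega(T)\rho(T))$ for all rewards and all $q\in\mathbb Q^*_d$. No choice gives $O(\rho(T))$ on all communicating models with $d$ states and two actions.*

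*Proof.* See Appendix. ∎

By Theorem 3.3, the familiar choice $b_n=1/(n+1)$ has regret $T^{1-o(1)}$ already with two states. The condition $\sum b_n^N=\infty$ of [10] errs in the other direction, since it forces $B(T)\ge Tb_T\ge T^{1-1/N-\theta}$ infinitely often, for each $\theta>0$. Unlike Theorem 2.1, Theorem 3.3 concerns a specified family of algorithms.

## 4 A numerical example

Let $d=K=2$. Suppose that the two actions at $i_0$ lead to states with success probabilities $(0.5,0.4)$ and $(0.3,0.2)$. This model is regular, and

$$\kappa(q)=0.1/\operatorname{kl}(0.4,0.5)\approx4.97.$$

Only the last decision on the optimal path contributes to $\kappa(q)$. The automaton there must explore at the rate $\rho$, because it would see the same record if it lay on a rarely visited branch.

Table 4.1 lists values of the root constructed in the Appendix. These are function values, not simulated regrets. Our theorems are asymptotic, and their lower-order terms may be large.

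| $T$ | $10^3$ | $10^6$ | $10^9$ | $10^{12}$ |
|---|---|---|---|---|
| $\log T$ | 6.9 | 14 | 21 | 28 |
| $\rho(T)$, $d=2$ | 25 | 140 | 500 | 1400 |
| $\rho(T)$, $d=3$ | 54 | 710 | 5800 | 31000 |

Table 4.1: The logarithm and its roots, to two significant digits.

# Appendix

### Proof of Lemma 2.1

Define $g(x)=1$ for $x\le1$ and $g(x)=xg(\log x)$ for $x>1$. This function is continuous. Its right derivative is $0$ for $x<1$ and $g(\log x)+g'(\log x)$ for $x\ge1$. Induction over the intervals ending at $1,e,e^e,\dots$ shows that $g'$ is nonnegative and nondecreasing.

Let $s(x)=\int_0^xdy/g(y)$. Then $s(e^x)=s(x)+1$ for $x\ge0$, so $s$ is an increasing bijection of $\mathbb R$. Put $\ell(x)=s^{-1}(s(x)-1/d)$. Then $\ell(x)<x$, and $\ell^{\circ d}=\log$ on $[1,\infty)$.

We have $\ell'(x)=g(\ell(x))/g(x)$. The right derivative of $\log\ell'$ is therefore $\{g'(\ell(x))-g'(x)\}/g(x)\le0$, so $\ell$ is concave. Differentiating $\ell^{\circ d}=\log$ shows that $\ell'(x)\to0$. Since $\ell(0)<0$, the ratio $\ell(x)/x$ has a positive maximum on $(0,\infty)$, at $x_0$ say. Replacing $\ell$ on $[0,x_0]$ by its tangent $x\ell(x_0)/x_0$ gives $\rho$.

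Now let $\rho$ be any function as in the statement. As above, $\rho'(x)\to0$. By (3), $\log\rho(x)=\rho(\log x)$ for large $x$. Hence

$$x\rho'(x)/\rho(x)=\rho'(\log x)\to0,$$

which gives (i) and $\rho(x)=x^{o(1)}$. Also $\log y\le\rho(\rho(y))=o(\rho(y))$ for large $y$. Thus $\log\rho(x)/\log\log x\to\infty$, which completes (ii).

For (iii), use (i) to choose $0=a_1<a_2<\cdots\to\infty$ such that $\rho(y/k)\ge(1-1/k)\rho(y)$ for $y\ge a_k$. Then

$$B_0(x)=\min_k\{a_k+\rho(x)/k\}$$

is a gauge with $B_0\le\rho$ and $B_0=o(\rho)$. A minimizer $k=k(x)$ tends to infinity and satisfies $a_k\le\rho(x)$. Hence $\rho(B_0(x))\ge\rho(\rho(x)/k)\ge(1-1/k)\rho(\rho(x))$. ∎

### Proof of Lemma 2.2

Give each state-action pair in the last layer an independent i.i.d. sequence of outcomes, to be read at its successive uses. Let $W_k$ consist of $u_k,\dots,u_d$ and the corridors $k,\dots,d-1$.

A cycle can enter $W_k$ only at $u_k$, and it then stays in $W_k$ until its outcome. So the records of all states in $W_k$ are determined by the earlier passages through $W_k$. By locality and induction on $n$, the $n$-th passage is a function of the seed and the outcome sequences of $W_k$. This function is the same as if every cycle started at $u_k$, and so it is defined for all $n$.

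Let $F_k(n)$ count the forward actions at $u_k$ in the first $n$ passages. This gives the identities in (i). The last assertion of (i) holds because $D(u)=\{u\}$ in every model.

The models $q^1$ and $q^k$ agree on $W_k$, so $F_k$ has the same law under both. Under $q^k$, a cycle that misses $u_k$ contributes at least $\eta$ to the sum of gaps. So does a forward action at $u_k$. Since $F_k$ grows by at most one per passage,

$$R_n(q^k)\ge\eta E\{n-N_n(u_k)+F_k(N_n(u_k))\}\ge\eta EF_k(n).$$

This is (ii).

For (iii), let $\Lambda_n$ be the log-likelihood ratio of $q^1$ to $q'$ for the first $n$ outcomes of $(u,a)$. By the strong law,

$$\epsilon(z):=P_{q^1}\Big(\max_{n\le z}\Lambda_n>Iz\Big)\to0.$$

The likelihood ratio of the seed and the first $T$ cycles is $\exp\Lambda_{N_T(u,a)}$. Hence

$$P_{q^1}(N_T(u,a)\le z)\le\epsilon(z)+e^{Iz}P_{q'}(N_T(u,a)\le z).$$

Under $q'$, each cycle that avoids $(u,a)$ loses at least $\eta$. Thus $R_T(q')\ge\eta(T-z)P_{q'}(N_T(u,a)\le z)$, and (4) follows. ∎

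### Proof of Theorem 2.1

Under the hypothesis of (i), Lemma 2.2(ii) gives $EF_k(x)\le C_0f(x)$ for all $x\ge0$, with some $C_0\ge1$. Fix $\zeta\in(0,1)$. Put $n_0=T$ and $n_k=(dC_0/\zeta)f(n_{k-1})$. Markov's inequality gives $P(F_k(n_{k-1})>n_k)\le\zeta/d$.

By monotonicity of the $F_k$, Lemma 2.2(i) and (2), there is an $M$ independent of $T$ such that

$$P_{q^1}\big(N_T(u)\le Mf^{\circ(d-1)}(T),\ N_T(u,a)\le Mf^{\circ d}(T)\big)\ge1-\zeta.\tag{8}$$

No independence between the $F_k$ is needed here. Taking $\zeta=1/2$ and $z=Mf^{\circ d}(T)=o(T)$ in (4) proves (i).

For (ii), fix $q\in\mathbb L_d$, a state $u\in S_d$ with $V(u)<1$, and a suboptimal action $a$ at $u$. Put $I_0=\operatorname{kl}(\mu(u,a),V(u))$. We claim that for each $\theta\in(0,1)$,

$$P\big(F_d(n)\le z_n\big)\to0,\qquad z_n=(1-\theta)\rho(n)/I_0.\tag{9}$$

Construct $q^1,\dots,q^d,q'$ from $\mu(u,\cdot)$, with $\eta$ so small that $(1-\theta)I<I_0$. Then (8) holds with $f=\rho$. Let $T=T(n)$ be the largest integer with $M\rho^{\circ(d-1)}(T)\le n$. By (3) and Lemma 2.1(i), $\log T\sim\rho(n)$. Hence $e^{Iz_n}\le T^{1-c}$ for large $n$, while $R_T(q')\le T^{o(1)}$. From (8) and (4),

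$$P(F_d(n)\le z_n)\le\zeta+P_{q^1}(N_T(u,a)\le z_n)=\zeta+o(1).$$

As $\zeta$ is arbitrary, (9) follows.

Now let $q$ be regular and $u\in S^*$. Let $p_u>0$ be the probability that the optimal policy reaches $u$ in a cycle. Couple each actual cycle with an optimal cycle until the first suboptimal action, the optimal cycles being i.i.d. By (1), the expected number of cycles containing a suboptimal action is $o(T)$. Therefore $P(N_T(u)\ge p_uT/2)\to1$.

Lemma 2.2(i), (9) and $\rho(p_uT/2)\sim\rho(T)$ now give $\liminf EN_T(u,a)/\rho(T)\ge1/I_0$. Summing in (1) proves (ii), since states with $V(u)=1$ contribute nothing to $\kappa(q)$. The final assertion follows because some regular $q$ has $\kappa(q)>0$. ∎

### Proof of Lemma 3.1

We may run the automaton at $u$ on its own for infinitely many visits, and we may assume that it has a suboptimal action. Write $\mu_a=\mu(u,a)$, and let $a^*$ be optimal with mean $\mu^*$. Take $\zeta>0$ so small that $\mu_a+\zeta<y:=\mu^*-\zeta$ for all suboptimal $a$. Let $\hat\mu_{a,k}$ be the average of the first $k$ outcomes in the sequence reserved for experiments with $a$. Put

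$$Z=\sup\{k\operatorname{kl}(\hat\mu_{a^*,k},y):\hat\mu_{a^*,k}\le y\},\qquad W=\sup\{k:\hat\mu_{a,k}>\mu_a+\zeta\text{ for some }a\}.$$

By Lemma 1.2(ii), $W$ has an exponential tail.

If $\mu^*=1$, then $Z=0$. Otherwise, for $x\le y$,

$$\operatorname{kl}(x,\mu^*)\ge\operatorname{kl}(x,y)+\operatorname{kl}(y,\mu^*)\ge\operatorname{kl}(x,y)+2\zeta^2.$$

By Chernoff's bound, the $k$-th term in $Z$ exceeds $z$ with probability at most $e^{-z-2\zeta^2k}$. It cannot do so unless $k>z/\operatorname{kl}(0,y)$. Summation over these $k$ gives

$$P(Z>z)\le Ce^{-(1+c)z}.$$

Let $J=1+W+\#\{m\ge1:\rho(m^2)<Z\}$. By Lemma 2.1, with a smaller $c$,

$$P(J>x)\le Ce^{-(1+c)\rho(x^2)},\qquad EJ<\infty.\tag{10}$$

Suppose that a suboptimal $a$ is chosen in an experiment $m\le M$ with $\rho(m^2)\ge Z$ and $n_a>W$. The index (5) of $a^*$ is at least $y$, and hence so is that of $a$. Since $\hat\mu_a\le\mu_a+\zeta$, we get $n_a\operatorname{kl}(\mu_a+\zeta,y)\le\rho(M^2)$. So the number of uses of $a$ in the first $M$ experiments satisfies

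$$n_a(M)\le J+\rho(M^2)/\operatorname{kl}(\mu_a+\zeta,y).\tag{11}$$

If $M\ge2KJ$ and $M$ exceeds a fixed constant, then (11) is less than $M/K$. The recommendation is then optimal.

By Chernoff's bounds, the number of experiments in the first $n$ visits lies in $[\sqrt n,3\sqrt n]$ except with probability $Ce^{-c\sqrt n}$. For large $n$ it follows that

$$P(L_u>n)\le Ce^{-c\sqrt n}+P\big(J>\sqrt n/(2K)\big).$$

With (10) and Lemma 2.1 this proves the first assertion, and $EL_u<\infty$. Finally $N_T(u)\le T$, so (11) gives

$$EN_T(u,a)\le EL_u+EJ+\frac{\rho(9T)}{\operatorname{kl}(\mu_a+\zeta,\mu^*-\zeta)}+CTe^{-c\sqrt T}.$$

Divide by $\rho(T)$, let $T\to\infty$, and then let $\zeta\to0$. ∎

### Proof of Lemma 3.2

We use backward induction on $k$. The case $k=d$ is Lemma 3.1. Let $i\in S_k$ with $k<d$. Take $\zeta>0$ with $6\zeta$ smaller than every positive gap, and put $l_0=B_0(n)/(2K)$. By Lemma 1.2(i), the probability that $i$ has $n$ visits in which some action is used fewer than $l_0$ times is at most $Ce^{-cB_0(n)}$.

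Fix $a$ and consider the successive cycles that use $(i,a)$. In the $l$-th of them, let $Y_l$ be the outcome and $\Gamma_l$ the sum of the gaps incurred in later layers. The optimality equations show that $Y_l+\Gamma_l-Q(i,a)$ is a bounded martingale difference, however the later automata behave. Hence, outside an event of probability $Ce^{-cl_0}$,

$$\Big|\sum_{s\le l}\{Y_s+\Gamma_s-Q(i,a)\}\Big|\le\zeta l\quad\text{for all }l\ge l_0.\tag{12}$$

Let $j$ be a state in a later layer. Its $s$-th visit within these cycles is at least its $s$-th visit overall. That visit is therefore an experiment with conditional probability at most $\max\{B_0(s)-B_0(s-1),s^{-1/2}\}$, which tends to zero. By Lemma 1.2(ii), outside another event of probability $Ce^{-cl_0}$, the first $l$ of these cycles contain at most $\zeta l$ experiments in later layers, for all $l\ge l_0$.

Every other suboptimal action at $j$ occurs within its first $L_j$ visits. Suppose that $L_j\le\zeta l_0/N$ for all $j$ in later layers. Since gaps are at most one, $\sum_{s\le l}\Gamma_s\le2\zeta l$ for all $l\ge l_0$. By (12), the average outcome of $a$ is then within $3\zeta$ of $Q(i,a)$ from its $l_0$-th use onward.

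If all this holds for every $a$, then $L_i\le n$. The induction hypothesis and $\rho(x)\le x$ give

$$P(L_i>n)\le Ce^{-cB_0(n)}+C\exp\{-(1+c)\rho^{\circ(d-k)}(\zeta l_0/N)\}.$$

By Lemma 2.1(i) and (iii), $\rho^{\circ(d-k)}(\zeta l_0/N)\sim\rho^{\circ(d-k+1)}(n)$. The first term is negligible because $\rho^{\circ2}(n)\sim\rho(B_0(n))=o(B_0(n))$. This completes the induction, with a smaller $c$.

Finally, (3) gives $P(L_i>n)\le Cn^{-1-c}$, so $EL_i<\infty$. ∎

### Proof of Theorem 3.1

The expected number of suboptimal actions at $i\notin S_d$ is at most $EL_i+B_0(T)=o(\rho(T))$. A cycle that reaches $u\in S_d\setminus S^*$ contains such an action, so $EN_T(u)=o(\rho(T))$ for these states. Apply Lemma 3.1 to the states of $S^*\cap S_d$ and sum in (1). This proves the upper bound for every $q$. Theorem 2.1(ii) then applies and gives the limit for regular $q$. ∎

### Proof of Lemma 3.3

We may assume that $B^{\circ d}(t)$ is large. Let $p$ be the least positive transition probability, and put $\gamma=p/(8K)$. Define $n_0=t/N$ and $n_{k+1}=\gamma B(n_k)$. These numbers decrease, and $n_d\ge cB^{\circ d}(t)$ by (2).

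Consider a transition $(i,a,j)$ of positive probability, and let $k<d$. By (P1), its conditional probabilities over the first $\lceil n_k\rceil$ visits to $i$ have deterministic lower bounds whose sum is at least

$$(p/K)(B(n_k)-m)\ge4n_{k+1}.$$

Apply Lemma 1.2(i) to all such transitions and all $k<d$. Outside an event of probability $Ce^{-cn_d}$, the inequality $N_t(i)\ge n_k$ implies that each possible transition from $i$ has occurred at least $2n_{k+1}$ times. Then $N_t(i,a)\ge n_{k+1}$ for every $a$, and $N_t(j)\ge2n_{k+1}-1\ge n_{k+1}$ for every successor $j$.

Some state has at least $n_0$ visits, and every state is within $d-1$ steps of it. Hence every pair has at least $n_d$ visits. The result follows from Lemma 1.2(ii), applied to each empirical transition frequency. ∎

### Proof of Theorem 3.2

Put $w(t)=\max\{1,\log t\}$ if Condition B holds, and $w(t)=1$ otherwise. Choose integers $0=t_2<t_3<\cdots$ with $t_{k+1}\ge2t_k$ and

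$$B^{\circ d}(t)\ge k^3w(t)\qquad(t\ge t_k,\ k\ge3).\tag{13}$$

In particular $t_k\ge k^3$ for $k\ge3$. Set $\tau_t=1/k$ for $t_k\le t<t_{k+1}$.

By Lemma 1.1, $\operatorname{sp}(v_{1/k}-h)\to0$, and

$$\operatorname{sp}(\tilde v_{s+1}-v_{\tau_s})\le(1-\tau_s)\operatorname{sp}(\tilde v_s-v_{\tau_s})+Ce_s.$$

Let $t_k\le t<t_{k+1}$ with $k\ge3$, and iterate this from $s=\lceil t/2\rceil$. The rate $\tau_s$ changes at most once on the way, and $0\le\tilde v_s\le s$. Hence

$$\operatorname{sp}(\tilde v_t-v_{1/k})\le(1-1/k)^{\lfloor t/2\rfloor}(t+C)+\operatorname{sp}(v_{1/k}-v_{1/(k-1)})+Cke_{\lceil t/2\rceil}.$$

The first two terms tend to zero as $k\to\infty$, uniformly in $t\ge k^3$.

Up to a constant independent of $a$, the expression maximized in (6) differs from $-\delta(i,a)$ by at most $\operatorname{sp}(\tilde v_t-h)+Ce_t+C/k$. So for large $k$, all recommendations at stage $t$ have zero gap provided $e_{\lceil t/2\rceil}\le c/k$.

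Let $L$ be the supremum of the stages at which some recommendation has positive gap. Since $e_t$ is nonincreasing, Lemma 3.3, (2) and (13) give, for large $k$ and $t_k\le t<t_{k+1}$,

$$P(L\ge t)\le\sum_{l\ge k}P\big(e_{\lceil\max(t,t_l)/2\rceil}>c/l\big)\le C\sum_{l\ge k}e^{-clw(t)}.$$

Thus $L<\infty$ almost surely under Condition A, and $EL<\infty$ under Condition B.

Let $\delta(i,a)>0$. By (P2), along each path the probabilities assigned to $a$ at the visits to $i$ before $T$ sum to at most $\min(L+1,T)+B(T)$. Taking expectations and using Lemma 1.1,

$$R_T(q)\le C\{1+E\min(L,T)+B(T)\}.$$

Since $B(T)=o(T)$, both assertions follow. ∎

### Proof of Theorem 3.3

Let $S=\{1,\dots,d\}$, $A=\{1,2\}$ and $X_0=1$. First define a deterministic model $q^\circ$. Action $1$ leads to state $1$. Action $2$ leads from $i<d$ to $i+1$, and from $d$ to $1$. With $\eta=p/(8d)$, the rewards are as follows.

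| | $i=1$ | $1<i<d$ | $i=d$ |
|---|---|---|---|
| $r(i,1)$ | $1/2$ | $3/4$ | $3/4$ |
| $r(i,2)$ | $1/4-\eta$ | $1/2-\eta$ | $3/4-\eta$ |

Along every path of $q^\circ$,

$$\sum_{s<t}r(X_s,\Delta_s)=\frac t2-\frac14\mathbf 1\{X_t\ne1\}-\eta\sum_iN_t(i,2).\tag{14}$$

The model $q$ differs from $q^\circ$ only in that action $2$ at $d$ stays at $d$ with probability $p$. Suppose action $2$ is always used. Then the expected sum of $r-1/2$ between visits to state $1$ is at least $(p/4-d\eta)/(1-p)>0$. Hence $\psi(q)>1/2$.

Under $q^\circ$ we have $\tilde q^t=q^\circ$ once every pair has been tried. From then on, action $1$ is recommended at $d$. Whenever it is recommended at a state $i\ge2$ at stage $t$, we have $\tilde v_{t+1}(i)-\tilde v_{t+1}(1)\le1/4$. This makes it the unique recommendation at $i-1$ at stage $t+1$. So there is a history $H$ of positive probability, of length $t_0$ say, after which action $1$ is always recommended everywhere.

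Let $m_0=T$ and $m_i=E_{q^\circ}(N_T(i,2)\mid H)$. Under $q^\circ$ we have $N_T(i)\le N_T(i-1,2)$ for $i\ge2$. So (P2) and Jensen's inequality give $m_i\le t_0+B(m_{i-1})$. As $B$ is 1-Lipschitz,

$$m_d\le dt_0+B^{\circ d}(T).$$

Let $\sigma$ be the first $t\ge1$ with $X_{t-1}=X_t=d$. Comparing path probabilities and using Jensen's inequality again,

$$P_q(\sigma>T)=E_{q^\circ}(1-p)^{N_T(d,2)}\ge P_{q^\circ}(H)(1-p)^{m_d}.$$

By (14), the rewards before $\sigma\wedge T$ sum to at most $(\sigma\wedge T)/2$. By the optimality equation, the remaining rewards have expectation at most $\psi(q)E(T-\sigma\wedge T)+C$. Therefore

$$R_T(q)\ge(\psi(q)-1/2)\,T\,P_q(\sigma>T)-C,$$

which gives the stated bound.

If Condition A fails, then $B$ is bounded. If Condition B fails, then $B^{\circ d}(T)\le M\log T$ infinitely often for some $M$. We then choose $p$ with $-M\log(1-p)<\theta$. ∎

### Proof of Corollary 3.1

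Let $\beta_n=\rho(n)-\rho(n-1)$, which decreases to $0$. By making $\omega$ smaller for large arguments, we may assume that it is positive, nondecreasing and at most $\beta_n^{-1/2}$. Put

$$b_n=c_0(1+1/n)\min_{k\le n}\omega(k)\beta_k\qquad(n\ge1),$$

with $c_0$ so small that $b_1<1$. Then $b_n$ decreases strictly to $0$, $b_n/\beta_n\to\infty$, and $b_n\le2c_0\omega(n)\beta_n$. Thus $B/\rho\to\infty$ and $B=O(\omega\rho)$. For large $t$ we have $B^{\circ d}(t)\ge B(\rho^{\circ(d-1)}(t))$, so Condition B holds and Theorem 3.2 applies.

Conversely, (14) and (P1) give $R_T(q^\circ)\ge(\eta/K)(B(T)-m)$. Regret $O(\rho(T))$ would therefore imply $B=O(\rho)$, and then $B^{\circ d}(T)=O(\log T)$ by (2). For small $p$, Theorem 3.3 gives a model with $R_T\ge c\sqrt T-C$, a contradiction. ∎
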